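\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ee}{\mathbf{e}}

\title{\LARGE \bf Distributed Linear Quadratic Games with Terminal Tracking Cost:\\ The Feedback Equilibrium Is Locally Computable on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of single integrators in which each agent minimizes its own control energy plus its squared distance, at a terminal time $T$, from the average of its neighbors. We first determine the unique linear feedback Nash equilibrium on every finite or locally finite graph and for every horizon, in terms of two scalar differential equations per agent. We then let each agent solve the game only within distance $\rho$ of itself. The largest saving that any agent can make by deviating, from initial states bounded by one, is then at most of order $\rho^{-1}(qT/(1+qT))^{2\rho}$, where $q$ bounds the terminal weights. The constant does not depend on the graph. In the worst case no linear protocol of range $\rho$ achieves a better order, even if it is designed centrally. On finite connected networks with positive weights, periodic use of the protocol gives consensus for every $\rho\geq1$. Finally, we identify the limit of the stochastic game of Lacker and Soret along every locally convergent sequence of graphs.
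\end{abstract}

\section{Introduction}
In distributed linear quadratic (LQ) control, agents exchange information over a graph in order to reach consensus at low cost. Jiao, Trentelman and Camlibel \cite{JTC} showed that the best diffusive gain for a global cost functional depends on the whole graph and on all initial states. To obtain a design that can be carried out locally, they gave each agent its own functional, which asks it to track the average state of its neighborhood. An agent cannot minimize this functional by itself, since it does not know the future of that average. In \cite{JTC} the average is therefore frozen at its last sampled value. This gives consensus, but no guarantee for the original local functionals.

The future of the average is decided by neighbors that face the same problem and that react to what the agent does. A protocol under which every agent does minimize its own functional is thus a {\em feedback Nash equilibrium} \cite{StarrHo}. For $N$ agents it is described by $N$ coupled Riccati equations of size $N\times N$, which again involve the whole network. This raises two questions. Can an agent compute its part of the equilibrium from nearby data, however large the network is? If so, how far does it have to look?

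We answer both questions for the case that the tracking error is charged at the end of each period of length $T$. We construct a hierarchy of protocols in which each agent freezes the agents at distance $\rho$ and solves the game among the closer ones. The first level, $\rho=1$, is the counterpart of the rule in \cite{JTC}. The higher levels approach the equilibrium at the best possible worst-case rate. The time integral of the squared tracking error, which is the criterion of \cite{JTC}, is not covered by our results.

With additive noise, our game is that of Lacker and Soret \cite{LS}. They solved it on vertex-transitive graphs, and left open how to describe the limit of large sparse networks intrinsically. Directed chains were treated in \cite{FFI}. Hu, Long and Zhou \cite{HLZ} added running costs. They obtained a semi-explicit solution on transitive graphs, and convergence of fictitious play on general graphs under a smallness condition on the horizon and the weights. Estimates for closed-loop LQ games that are uniform in $N$ were derived in \cite{CR} under shift invariance or mean-field-like scaling.

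Locality is better understood when there is no strategic feedback. See \cite{Shin} for cooperative LQ control on graphs of subexponential growth, \cite{LRW} for uncontrolled diffusions on sparse graphs, and \cite{NT} for the approximation of open-loop equilibria by truncated games under a contraction condition. Worst-case limits of design from local model data were studied in \cite{LD}. The results below need no symmetry, no degree or growth bound, and no smallness condition.

Our contributions are the following.
\begin{enumerate}
\item We give the linear feedback equilibrium on an arbitrary weighted graph, and prove that it is unique (Theorems \ref{thm_eq} and \ref{thm_stab}).
\item We show that the gains of an agent depend exponentially weakly on distant data (Theorem \ref{thm_loc}).
\item We determine, up to factors that depend only on the horizon and the weight bound, how close to equilibrium linear protocols of range $\rho$ can be in the worst case. A locally computed consensus protocol attains this order (Theorems \ref{thm_main} and \ref{thm_low}).
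\item We show that the sparse limit asked for in \cite{LS} is the equilibrium of the same game on the limit graph (Theorem \ref{thm_lim}).
\end{enumerate}

Section \ref{sec_game} formulates the game and Section \ref{sec_eq} solves it. Section \ref{sec_loc} proves locality. The decentralized protocol is analyzed in Section \ref{sec_dec} and the lower bound is given in Section \ref{sec_low}. Section \ref{sec_lim} treats large sparse networks, Section \ref{sec_ex} contains an example, and Section \ref{sec_con} concludes.

\subsection*{Notation}
A graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and undirected, with finitely or countably many nodes. Each degree $d_i$ is finite and nonzero. The graph distance is $\dist$, and $B_\rho(i)$ is the set of nodes within distance $\rho$ of $i$.

For vectors, $\|x\|=\sup_i|x_i|$, and $\ee_i$ is the $i$th unit vector. The $i$th row of a matrix $A$ is $A_i$, and $\|A_i\|_1=\sum_j|A_{ij}|$. All matrices belong to the Banach algebra with norm $\|A\|=\sup_i\|A_i\|_1$, which is the induced norm. A {\em Laplacian} is a matrix with zero row sums and nonpositive off-diagonal entries. The inner product and norm of $L^2$, over the time interval under consideration, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{L^2}$.

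\section{The Local Tracking Game}\label{sec_game}
In this section we define the game and a measure of the distance from equilibrium.

Fix $q>0$ and $T>0$. A {\em network} consists of a graph, weights $q_i\in[0,q]$, and a row-stochastic matrix $G$ with $G_{ij}=0$ unless $i$ and $j$ are adjacent. In particular $G_{ii}=0$. We allow $G_{ij}>0=G_{ji}$, so the interaction may be directed. The network is {\em uniform} if $q_i=q$ and $G_{ij}=1/d_i$ for all adjacent $i,j$. Put $M=I-G$ and $a=Gx$.

The agents have dynamics $\dot x_i=u_i$. From an initial time $t_0\in[0,T]$ and a bounded initial state $x_0$, agent $i$ incurs the cost
\begin{equation}\label{cost}
J_i=q_i\varepsilon_i^2+\int_{t_0}^Tu_i^2(t)\,dt,\qquad \varepsilon_i=x_i(T)-a_i(T).
\end{equation}
A positive control weight can be divided out. If the agent is included in its own average, as in \cite{JTC}, then $\varepsilon_i$ is multiplied by $d_i/(d_i+1)$, which can also be absorbed into $q_i$.

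A {\em protocol} is a linear law $u(t)=-K(t)x(t)$ with $K$ continuous in norm on $[0,T]$. We denote its transition matrix by $U(t,s)$. The protocol has {\em range} $\rho$ if $K_{ij}=0$ whenever $\dist(i,j)>\rho$. It is {\em diffusive} if every $K(t)$ is a Laplacian, in which case $U(t,s)$ is stochastic for $t\geq s$.

\begin{defn}
The {\em saving} of agent $i$ at $(t_0,x_0)$ is the largest decrease of $J_i$ that it can obtain with any input in $L^2$, while the other agents keep their feedback laws. The {\em regret} $\Reg(K)$ is the supremum of the savings over all $i$, $t_0$ and $\|x_0\|\leq1$. The protocol is a {\em feedback Nash equilibrium} if $\Reg(K)=0$.
\end{defn}

Let $U^i$ be the transition matrix obtained when row $i$ of $K$ is set to zero. We call
\[
\tilde h_i(t)=(MU^i(T,t))_{ii}
\]
the {\em leverage} of agent $i$. It is the effect on $\varepsilon_i$ of a unit displacement of the agent at time $t$, after the others have reacted.

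\begin{lem}\label{lem_br}
Along the closed-loop trajectory from $(t_0,x_0)$, put $w_i=u_i+q_i\tilde h_i\varepsilon_i$. The saving of agent $i$ lies between
\[
\frac{\|w_i\|_{L^2}^2}{1+q_i\|\tilde h_i\|_{L^2}^2}\quad\text{and}\quad\|w_i\|_{L^2}^2 .
\]
If $x_0=\ee_i$, then moreover
\begin{equation}\label{star}
(MU(T,t_0))_{ii}=\varepsilon_i=\tilde h_i(t_0)+\langle\tilde h_i,u_i\rangle .
\end{equation}
\end{lem}
\begin{proof}
By variation of constants, the input $u_i+v$ gives the terminal error $(MU^i(T,t_0)x_0)_i+\langle\tilde h_i,u_i+v\rangle$. Taking $v=0$ gives \eqref{star}. The change in cost is
\begin{equation}\label{change}
2\langle w_i,v\rangle+\|v\|_{L^2}^2+q_i\langle\tilde h_i,v\rangle^2 .
\end{equation}
The last term lies between $0$ and $q_i\|\tilde h_i\|_{L^2}^2\|v\|_{L^2}^2$. Minimizing over $v$ gives both bounds.
\end{proof}

Our estimates will involve $\gamma=qT$ and
\[
k_t=\frac{q}{1+q(T-t)},\qquad\lambda_t=(T-t)k_t .
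\]
We write $\lambda=\lambda_0=\gamma/(1+\gamma)$. Since $\dot\lambda_t=-k_t^2/q$,
\begin{equation}\label{omega}
\omega_\rho:=\int_0^Tk_t^2\lambda_t^{2\rho}\,dt=\frac{q\,\lambda^{2\rho+1}}{2\rho+1}.
\end{equation}
The notation $a\lesssim b$ means $a\leq c_0(1+\gamma)^{c_0}b$ with an absolute constant $c_0$. The letters $c,C$ denote positive constants that depend only on $q$ and $T$ and may change from line to line. A prime denotes the derivative with respect to the remaining time $\tau=T-t$.

\section{The Equilibrium on an Arbitrary Graph}\label{sec_eq}
In this section we solve the game. On transitive graphs, the solution in \cite{LS} is built from $(I+fM)^{-1}$ with a scalar function $f$. We will replace $f$ by a diagonal matrix.

For a bounded vector $\theta$ and $\Theta=\diag(\theta_i)$, define
\[
\Phi=(I+\Theta M)^{-1},\qquad F=M\Phi
\]
whenever the inverse exists. For $\theta\geq0$, put $s_i=1/(1+\theta_i)$, $z_i=1-s_i$, $S=\diag(s_i)$ and $Z=\diag(z_i)$.

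We use the random walk representation of $\Phi$ that is familiar from opinion dynamics \cite{GS}. Start the Markov chain with transition matrix $G$ at $i$. If it returns to $i$, let $v_1,\ldots,v_n$ be the successive nodes visited before the first return, and put
\begin{equation}\label{Y}
Y=1-z_{v_1}z_{v_2}\cdots z_{v_n}.
\end{equation}
Here $n\geq1$. If it never returns, put $Y=1$. Let $\eta_i=\mathbb EY$.

\begin{lem}\label{lem_res}
Let $\theta\geq0$ be bounded. Then $\Phi$ exists and is stochastic, and
\begin{equation}\label{res}
\Phi=\sum_{n\geq0}(ZG)^nS,\qquad F=S(I-G\Phi).
\end{equation}
In particular, $F$ is a Laplacian. Moreover,
\begin{equation}\label{Fii}
\frac1{1+2\|\theta\|}\leq F_{ii}=\frac1{\theta_i+1/\eta_i}\leq s_i .
\end{equation}
\end{lem}
\begin{proof}
We have $I+\Theta M=S^{-1}(I-ZG)$ and $\|ZG\|<1$, which gives the series. Its entries are nonnegative, and its row sums equal one because $M$ has zero row sums. From $\Phi=S+ZG\Phi$ we obtain $F=\Phi-G\Phi=S(I-G\Phi)$.

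Splitting each closed path at its first return to $i$ gives $(G\Phi)_{ii}=(1-\eta_i)\Phi_{ii}$. Hence $\Phi_{ii}=s_i+z_i(1-\eta_i)\Phi_{ii}$ and $F_{ii}=\eta_i\Phi_{ii}$, which yields the equality in \eqref{Fii}. The inequalities follow from $1/(1+\|\theta\|)\leq Y\leq1$.
\end{proof}

Thus $\Phi_{ij}$ is the probability that the chain started at $i$ ends at $j$, if at each visit to a node $l$ it is stopped with probability $s_l$.

The equations that determine the equilibrium are
\begin{equation}\label{ode}
\theta_i'=q_ih_i,\qquad p_i'=q_ih_i^2,\qquad h_i:=p_iF_{ii},
\end{equation}
with $\theta_i(T)=0$ and $p_i(T)=1$ for all $i$.

\begin{lem}\label{lem_ode}
System \eqref{ode} has a unique solution on $[0,T]$ in the space of pairs of bounded vectors. It satisfies
\begin{equation}\label{bounds}
\begin{gathered}
0<h_i\leq1,\qquad0\leq\theta_i\leq\gamma,\qquad1\leq p_i\leq1+\gamma,\\
q_ih_i(t)s_i(t)\leq k_t .
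\end{gathered}
\end{equation}
\end{lem}
\begin{proof}
The vector field is smooth on the open set where $I+\Theta M$ is invertible. Hence there is a unique local solution, and $p_i\geq1$. Differentiating the inverse gives $F'=-F\diag(q_jh_j)F$. In the derivative of $h_i=p_iF_{ii}$, the term with $j=i$ cancels $p_i'F_{ii}$, so
\begin{equation}\label{mono}
h_i'=-p_i\sum_{j\neq i}F_{ij}F_{ji}\,q_jh_j .
\end{equation}
At $t=T$ we have $h_i=F_{ii}=1$. As long as $\inf_iF_{ii}>0$, we have $h_i>0$ and $\theta\geq0$. Then $F$ is a Laplacian, and \eqref{mono} gives $h_i'\leq0$. This proves the first line of \eqref{bounds}. By \eqref{Fii}, $F_{ii}\geq1/(1+2\gamma)$, so $\inf_iF_{ii}$ cannot reach zero.

The derivatives in \eqref{ode} are bounded. At the end of an interval of existence the solution therefore has a limit with $\theta\geq0$, and it can be continued. Finally, $h_i'\leq0$ gives $\theta_i\geq\tau q_ih_i$. Thus $q_ih_is_i\leq q_ih_i/(1+\tau q_ih_i)\leq k_t$.
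\end{proof}

\begin{thm}\label{thm_eq}
On every network, the protocol
\begin{equation}\label{Kstar}
K^*(t)=\diag(q_ih_i(t))\,M\,(I+\Theta(t)M)^{-1}
\end{equation}
is a diffusive feedback Nash equilibrium, and $\|K^*(t)\|\leq2k_t$. The leverage of agent $i$ is $h_i$. Along every trajectory,
\begin{equation}\label{traj}
x(T)=\Phi(t)x(t),\qquad u_i(t)=-q_ih_i(t)\varepsilon_i .
\end{equation}
\end{thm}
\begin{proof}
By \eqref{res} and \eqref{bounds}, $K^*$ is diffusive and satisfies the norm bound. For each bounded $y$, the function $x(t)=(I+\Theta(t)M)y$ satisfies $x(T)=y$ and $\dot x=-\diag(q_ih_i)My=-K^*x$. This proves \eqref{traj}.

Let $\tilde h_i$ be the leverage under $K^*$. On the trajectory from $(t,\ee_i)$ we have $\varepsilon_i=F_{ii}(t)$, so \eqref{star} becomes
\[
\tilde h_i(t)=F_{ii}(t)\Big(1+\int_t^Tq_ih_i(s)\tilde h_i(s)\,ds\Big).
\]
This linear Volterra equation has only one solution, and by \eqref{ode} $h_i$ solves it. Hence $\tilde h_i=h_i$. By \eqref{traj}, $w_i=0$ on every trajectory, and Lemma \ref{lem_br} gives $\Reg(K^*)=0$.
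\end{proof}

From now on, a star marks quantities that belong to $K^*$. We next show that small regret forces a protocol to behave like $K^*$, uniformly over all networks.

\begin{thm}\label{thm_stab}
There are $\nu_0,C>0$, depending only on $q$ and $T$, with the following property. If $\nu:=\Reg(K)^{1/2}\leq\nu_0$, then the inputs generated by $K$ and $K^*$ from the same $(t_0,x_0)$ satisfy
\begin{equation}\label{close}
\|u_i-u_i^*\|_{L^2}\leq C\nu\|x_0\|\quad\text{for all }i.
\end{equation}
In particular, $K^*$ is the only linear feedback Nash equilibrium.
\end{thm}
\begin{proof}
Let $\tilde h$ be the vector of leverages of $K$. It is continuous in norm, and $\tilde h(T)=h(T)$. Put
\[
\tilde\theta_i(t)=\int_t^Tq_i\tilde h_i\,ds,\qquad\tilde p_i(t)=1+\int_t^Tq_i\tilde h_i^2\,ds .
\]
Let $[t_1,T]$ be the largest subinterval of $[0,T]$ on which $\|\tilde h-h\|\leq\min\{1,1/(4\gamma)\}$, and let $t$ belong to it. Then $\|\tilde h\|\leq2$, $\|\tilde p\|\leq1+4\gamma$ and $\|\tilde\theta-\theta\|\leq1/4$. By Lemma \ref{lem_br}, each trajectory from $(t,x_0)$ has $\|w_i\|_{L^2}\leq C\nu\|x_0\|$.

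Integrating $u_i=w_i-q_i\tilde h_i\varepsilon_i$ over $[t,T]$ gives
\[
(I+\tilde\Theta(t)M)U=I+\Xi,\qquad\|\Xi\|\leq C\nu,
\]
where $U=U(T,t)$. Hence $U-\Phi=\Phi\,(\Xi-(\tilde\Theta-\Theta)MU)$. Since $\|\Phi\|=1$, $\|M\|\leq2$ and $\|U\|\leq1+\|U-\Phi\|$, we obtain
\begin{equation}\label{UPhi}
\|U-\Phi(t)\|\leq C\nu+4\|\tilde\theta(t)-\theta(t)\| .
\end{equation}
Substituting the same expression for $u_i$ in \eqref{star} gives
\[
\tilde h_i(t)=\tilde p_i(t)(MU)_{ii}-\langle\tilde h_i,w_i\rangle,
\]
where $w_i$ belongs to the trajectory from $(t,\ee_i)$. Subtracting $h_i=p_i(M\Phi)_{ii}$ and using \eqref{UPhi}, we find
\[
\|\tilde h(t)-h(t)\|\leq C\nu+C\int_t^T\|\tilde h-h\|\,ds .
\]
By Gronwall's inequality, $\|\tilde h-h\|\leq C\nu$ on $[t_1,T]$. If $\nu_0$ is small enough, this forces $t_1=0$.

Now \eqref{UPhi} gives $|\varepsilon_i-\varepsilon_i^*|\leq C\nu\|x_0\|$, and \eqref{close} follows from
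\begin{equation}\label{wdiff}
u_i-u_i^*=w_i-q_i(\tilde h_i\varepsilon_i-h_i\varepsilon_i^*).
\end{equation}
If $\nu=0$, then $u=u^*$ from every $(t_0,x_0)$, so $K=K^*$ by continuity.
\end{proof}

\begin{rem}
On a uniform vertex-transitive network with $N$ nodes, all $\theta_i$ equal one function $f$. With $Q(f)=\det(I+fM)^{1/N}$ we get $F_{ii}=d\log Q/df$ and $p_i=Q(f)$. Then \eqref{ode} reduces to $f'=q\,dQ/df$, the equation of \cite[Theorem 2.5]{LS}.
\end{rem}

\section{Locality of the Equilibrium Gains}\label{sec_loc}
The equations \eqref{ode} couple all agents through $F_{ii}$. In this section we show that the influence of distant agents is exponentially small. The reason is that a distant node affects $\eta_i$ only through paths that go there {\em and} come back.

Fix a node $o$ and an integer $\rho\geq1$. Put
\[
\ell_i=\max\{\rho-\dist(o,i),0\},\qquad\zeta=\lambda\max\{\lambda,\tfrac12\},
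\]
so that $\lambda^2\leq\zeta<\lambda$. We use the coordinates $\alpha_i=\log(1+\theta_i)$. When two sets of data are compared, the second is marked by a hat, and $\Delta f=f-\hat f$.

\begin{lem}\label{lem_loop}
Let $\theta$ and $\hat\theta$ have entries in $[0,\gamma]$, and suppose that $|\Delta\alpha_j|\leq A\zeta^{\ell_j}$ for all $j$. Then, for all $i$,
\[
|\Delta\log F_{ii}|\leq(1+1/\zeta)A\zeta^{\ell_i}.
\]
\end{lem}
\begin{proof}
Interpolate linearly between $\hat\alpha$ and $\alpha$, with a parameter in $[0,1]$. Along this segment $z_j\leq\lambda$, and the derivative of $z_j$ is $s_j\Delta\alpha_j$.

Fix a returning path $v_1,\ldots,v_n$ as in \eqref{Y}, and let $r_m=\min\{m,n+1-m\}$. Then $\dist(i,v_m)\leq r_m$, so
\[
|\Delta\alpha_{v_m}|\leq A\zeta^{\ell_i-r_m}\leq A\zeta^{\ell_i-1}\lambda^{-2(r_m-1)}.
\]
Exactly $2(r_m-1)$ positions $l$ have $r_l<r_m$, and each of them contributes a factor $z_{v_l}\leq\lambda$ to the product in \eqref{Y}. The derivative of $Y$ along the segment is therefore at most
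\[
A\zeta^{\ell_i-1}\sum_{m=1}^ns_{v_m}\prod_{l\neq m,\ r_l\geq r_m}z_{v_l}
\]
in absolute value.

Order the positions by decreasing $r_m$, breaking ties arbitrarily. The product above does not decrease if we keep only the positions that precede $m$. Since $s_j=1-z_j$, the resulting sum telescopes to $Y$. Hence $|\Delta\log Y|\leq A\zeta^{\ell_i-1}$. This also holds for paths that do not return. Exponentiating and taking expectations gives $|\Delta\log\eta_i|\leq A\zeta^{\ell_i-1}$.

By \eqref{Fii}, $-\log F_{ii}=\log(e^{\alpha_i}-1+1/\eta_i)$. Because $\alpha_i\geq0$ and $\eta_i\leq1$, the partial derivatives of this expression with respect to $\alpha_i$ and $\log\eta_i$ are at most one in absolute value. The claim follows.
\end{proof}

\begin{thm}\label{thm_loc}
Consider two networks with the same graph and the same $G$, and with $q_j=\hat q_j$ for all $j\in B_{\rho-1}(o)$. Then, for all $t\in[0,T]$,
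\begin{gather*}
|\Delta h_o(t)|\lesssim\big(\lambda_t\max\{\lambda_t,\tfrac12\}\big)^{\rho},\\
\|\Delta F_o(t)\|_1\lesssim\lambda_t^\rho,\qquad\|\Delta K_o^*(t)\|_1\lesssim k_t\lambda_t^\rho .
\end{gather*}
\end{thm}
\begin{proof}
The case $t=T$ is trivial. Since \eqref{ode} is autonomous, we can replace $T$ by $T-t$, so it suffices to treat $t=0$.

Put $\beta_i=\log p_i$ and $\Lambda=\int_0^Tk_t\,dt=\log(1+\gamma)$. By \eqref{ode},
\[
\alpha_i'=q_ie^{\beta_i-\alpha_i}F_{ii},\qquad\beta_i'=q_ie^{\beta_i}F_{ii}^2 .
\]
These equal $q_ih_is_i$ and $q_ih_iF_{ii}$, so both lie in $[0,k_t]$ by \eqref{Fii} and \eqref{bounds}. Define
\[
A(t)=\sup_i\,\zeta^{-\ell_i}\max\{|\Delta\alpha_i(t)|,|\Delta\beta_i(t)|\},
\]
which is finite and continuous because $\ell_i\leq\rho$.

Nodes with $\ell_i=0$ contribute at most $\Lambda$ to this supremum. For the other nodes $q_i=\hat q_i$. Lemma \ref{lem_loop} and the inequality $|e^a-e^b|\leq\max\{e^a,e^b\}|a-b|$ then give
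\[
|\Delta\alpha_i'|,\ |\Delta\beta_i'|\leq k_t(3+2/\zeta)A(t)\zeta^{\ell_i}.
\]
Thus $A(t)\leq\Lambda+(3+2/\zeta)\int_t^Tk_sA(s)\,ds$, and Gronwall's inequality gives $A:=A(0)\leq\Lambda e^{3\Lambda+2\Lambda/\zeta}$.

If $\gamma\geq1$, then $\Lambda/\zeta=\Lambda(1+1/\gamma)^2\leq\Lambda+3$. If $\gamma\leq1$, then $\Lambda/\zeta=2\Lambda(1+1/\gamma)\leq\Lambda+3$ as well. Consequently
\begin{equation}\label{A}
A\leq e^6(\Lambda+3)(1+\gamma)^5\zeta\lesssim\zeta .
\end{equation}
Since $\log h_o=\beta_o+\log F_{oo}$ and $h_o,\hat h_o\leq1$, we obtain $|\Delta h_o|\leq(2+1/\zeta)A\zeta^\rho\lesssim\zeta^\rho$.

Next, subtracting the identities $\Phi=S+ZG\Phi$ for the two networks gives
\[
\Delta\Phi=\sum_{n\geq0}(ZG)^n\,\Delta S\,(I-G\hat\Phi).
\]
Row $i$ of $(ZG)^n$ is supported in $B_n(i)$ and has sum at most $\lambda^n$. Also $|\Delta s_j|\leq|\Delta\alpha_j|$. Hence
\[
\|\Delta\Phi_i\|_1\leq2A\sum_{n\geq0}\lambda^n\zeta^{\max\{\ell_i-n,0\}}\leq4(1+\gamma)A\lambda^{\ell_i}.
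\]
By \eqref{A}, this is $\lesssim\lambda^\rho$ when $i$ is a neighbor of $o$. Now \eqref{res} gives
\[
\|\Delta F_o\|_1\leq2|\Delta s_o|+\|(G\Delta\Phi)_o\|_1\lesssim\lambda^\rho .
\]
The last estimate follows from $K_o^*=q_oh_oF_o$ and $q_o\leq q=(1+\gamma)k_0$.
\end{proof}

\section{Decentralized Computation and Consensus}\label{sec_dec}
We now describe the decentralized design. Fix $\rho\geq1$. Agent $i$ forms the {\em truncated network} in which $q_j$ is replaced by zero for all $j\notin B_{\rho-1}(i)$. It computes row $i$ of the equilibrium \eqref{Kstar} of this network, and uses that row as its feedback law. We denote the resulting protocol by $K^\rho$.

In the truncated network, $z_j=0$ outside $B_{\rho-1}(i)$. By \eqref{res}, the equations \eqref{ode} for $j\in B_{\rho-1}(i)$ therefore form a closed finite system, which involves only the data $q_j$ and $G_j$ of these nodes. The resulting row is supported in $B_\rho(i)$. So agent $i$ needs the model within distance $\rho-1$ and the current states within distance $\rho$. It does not need $q$, the size of the network or any spectral information. If the network changes, only nearby agents have to recompute.

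For $\rho=1$ the law is
\begin{equation}\label{frozen}
u_i(t)=-\frac{q_i}{1+q_i(T-t)}\,(x_i(t)-a_i(t)),
\end{equation}
which is the optimal response to neighbors that stand still. The next theorem is our main result.

\begin{thm}\label{thm_main}
Let $\rho\geq1$.
\begin{enumerate}
\item On every network, $K^\rho$ is a diffusive protocol of range $\rho$, and
\[
\Reg(K^\rho)\lesssim\omega_\rho=\frac{q}{2\rho+1}\Big(\frac{qT}{1+qT}\Big)^{2\rho+1}.
\]
\item Suppose that the network is finite, that all $q_i>0$, and that some node can be reached from every node along positive entries of $G$. Then the $T$-periodic extension of $K^\rho$ achieves consensus, i.e., $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states.
\end{enumerate}
\end{thm}
\begin{proof}
Each row of $K^\rho$ is a row of an equilibrium \eqref{Kstar}. By \eqref{bounds} and \eqref{mono}, these rows are Lipschitz in $t$ with a common constant. Hence $K^\rho$ is a diffusive protocol.

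Put $\delta(t)=\|K^\rho(t)-K^*(t)\|$ and $\bar\delta=\int_0^T\delta\,dt$. Theorem \ref{thm_loc} and \eqref{omega} give $\|\delta\|_{L^2}^2\lesssim\omega_\rho$, where the norm is taken over $[0,T]$. The matrices $U$ and $U^i$ of both protocols are stochastic. By variation of constants, corresponding matrices differ by at most $\bar\delta$ in norm.

For $\|x_0\|\leq1$ we therefore have $|\varepsilon_i|\leq2$ and
\begin{gather*}
|\varepsilon_i-\varepsilon_i^*|\leq2\bar\delta,\qquad|\tilde h_i-h_i|\leq2\bar\delta,\\
|u_i(t)-u_i^*(t)|\leq\delta(t)+2q\bar\delta .
\end{gather*}
By \eqref{wdiff}, $|w_i(t)|\leq\delta(t)+8q\bar\delta$. Since $\bar\delta\leq\sqrt T\|\delta\|_{L^2}$, it follows that $\|w_i\|_{L^2}\leq(1+8\gamma)\|\delta\|_{L^2}$. Lemma \ref{lem_br} now gives the first statement.

For the second, \eqref{res} shows that $F_{ij}\leq-s_iG_{ij}s_j$ for $j\neq i$ in each truncated network. Also $K^\rho_{ii}\leq q$. Hence there is a $\mu>0$ such that $qI-K^\rho(t)\geq\mu G$ entrywise on $[0,T]$. The Peano--Baker series then gives $U(T,0)\geq e^{-qT}e^{\mu TG}$ entrywise. By the reachability assumption, the stochastic matrix $U(T,0)$ thus has a positive column. So $\max_ix_i-\min_ix_i$, which never increases, shrinks by a fixed factor in each period.
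\end{proof}

\begin{rem}
Since $\lambda\leq e^{-1/(1+\gamma)}$, a regret of at most $\epsilon q$, with $0<\epsilon<1$, is guaranteed on every network by a radius
\[
\rho=O\big((1+\gamma)\log((2+\gamma)/\epsilon)\big).
\]
\end{rem}

\section{A Matching Lower Bound}\label{sec_low}
In this section we show that the order $\omega_\rho$ cannot be improved. The protocols below may be designed with full knowledge of the network.

\begin{thm}\label{thm_low}
There is a $c>0$, depending only on $q$ and $T$, such that the following hold for every $\rho\geq1$.
\begin{enumerate}
\item There is a network on the path with $\rho+2$ nodes on which every protocol of range $\rho$ has $\Reg(K)\geq c\,\omega_\rho$.
\item On the uniform network of a hypercube of sufficiently large dimension, every diffusive protocol of range $\rho$ has $\Reg(K)\geq c\,\omega_\rho$.
\end{enumerate}
\end{thm}
\begin{proof}
We first pass from closeness of inputs to closeness of gains. Let $K$ be a protocol with $\nu=\Reg(K)^{1/2}\leq\nu_0$, fix a node $o$, and define the row
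\[
R(t)=K_o(t)U(t,0)-K_o^*(t)U^*(t,0).
\]
By Theorem \ref{thm_stab}, $\|Ry\|_{L^2}\leq C\nu\|y\|$ for every constant vector $y$. Integrating \eqref{close} also gives $\|U(t,0)-U^*(t,0)\|\leq C\nu$.

Let $\|b\|\leq1$ and put $y(t)=(I+\Theta(0)M)\Phi(t)b$. Then $U^*(t,0)y(t)=b$ and $\|y\|,\|\dot y\|\leq C$. Writing $y(t)=y(0)+\int_0^t\dot y\,ds$ and using Minkowski's inequality, we obtain $\|Ry\|_{L^2}\leq C\nu$ for this time-varying vector too. Since
\[
(K_o-K_o^*)b=Ry+K_o\big(U^*(t,0)-U(t,0)\big)y,
\]
it follows that
\begin{equation}\label{gain}
\|(K_o-K_o^*)b\|_{L^2}\leq C\nu(1+X),
\end{equation}
where $X^2=\int_0^T\|K_o(t)\|_1^2\,dt<\infty$.

We can use \eqref{gain} to bound $X$ itself. On a network with $N$ nodes, summing over $b=\ee_j$ gives $X\leq C+CN\nu(1+X)$. If $K$ is diffusive, then $\|K_o\|_1=2K_{oo}$, and $b=\ee_o$ gives $X\leq C+C\nu(1+X)$. So there is a $\nu_1\in(0,\nu_0]$, depending only on $q$ and $T$, such that $X\leq C$ if $N\nu\leq\nu_1$, and also if $K$ is diffusive and $\nu\leq\nu_1$.

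Now let $K$ have range $\rho$, and let $b$ be the indicator vector of the complement of $B_\rho(o)$. Then $K_ob=0$. In either of the two cases, \eqref{gain} gives
\begin{equation}\label{tail}
\Reg(K)\geq c\,\|K_o^*b\|_{L^2}^2 ,
\end{equation}
and by \eqref{res} we have $K_o^*b=-q_oh_os_o(G\Phi b)_o$.

{\em The path.} Take nodes $0,\ldots,\rho+1$ and $o=0$. Let $G_{i,i+1}=1$ and $q_i=q$ for $i\leq\rho$, and let $G_{\rho+1,\rho}=1$ and $q_{\rho+1}=0$. For $i\leq\rho$ we have $\eta_i=1$, so \eqref{Fii} and \eqref{ode} give
\begin{equation}\label{free}
\theta_i=q\tau,\qquad p_i=1+q\tau,\qquad h_i=1 .
\end{equation}
Thus $z_i=\lambda_t$ and $K_o^*b=-k_t\lambda_t^\rho$, whose squared $L^2$ norm is $\omega_\rho$. If $(\rho+2)\nu\leq\nu_1$, the claim follows from \eqref{tail}. Otherwise $\Reg(K)>\nu_1^2/(\rho+2)^2\geq c\,\omega_\rho$, since $\lambda<1$.

{\em The hypercube.} In dimension $d$, the first $n$ steps of the chain change distinct coordinates with probability at least $1-n^2/d$. On this event each step increases the distance from the starting node. Hence $1-\eta_i\leq n^2/d+\lambda^n$ for every $n$, so $\eta_i\to1$ uniformly in $i$ and $t$ as $d\to\infty$.

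By \eqref{Fii} and \eqref{ode}, the bounded pair $(\theta_i,p_i)$ solves a planar differential equation with $\eta_i(t)$ as a parameter. It therefore converges uniformly to \eqref{free}. Furthermore, $(G\Phi b)_o$ is the probability that the stopped chain, started after one step from $o$, ends outside $B_\rho(o)$. This probability tends to $\lambda_t^\rho$. By dominated convergence, $\|K_o^*b\|_{L^2}^2\geq\omega_\rho/2$ for large $d$. If $\nu\leq\nu_1$, we apply \eqref{tail}. Otherwise $\Reg(K)>\nu_1^2\geq c\,\omega_\rho$.
\end{proof}

\section{Large Sparse Networks}\label{sec_lim}
In this section we turn to the stochastic game of \cite{LS}. The dynamics are
\[
dx_i=u_i\,dt+\sigma\,dW_i,\qquad x_i(0)=0,
\]
with independent standard Brownian motions $W_i$, and agent $i$ minimizes $\mathbb EJ_i$. On an infinite graph, the closed loop is solved in the Banach space of families of random variables with $\sup_i\mathbb Ex_i^2<\infty$. Our matrices act boundedly on this space, so the linear equations have unique solutions.

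A sequence of finite graphs {\em converges locally} \cite{BS} to a random rooted graph $(\mathcal G,o)$ if, for each $\rho$, the law of the rooted ball of radius $\rho$ around a uniformly chosen node converges to that of the ball around $o$.

\begin{thm}\label{thm_lim}
\begin{enumerate}
\item On every network, finite or infinite, $K^*$ is a Nash equilibrium of the stochastic game against all progressively measurable square integrable deviations. Its trajectories are
\begin{equation}\label{process}
\begin{aligned}
x_i(t)&=\sigma W_i(t)-\int_0^tq_ih_i(s)m_i(s)\,ds,\\
m_i(t)&=\sigma\sum_j\int_0^tF_{ij}(s)\,dW_j(s).
\end{aligned}
\end{equation}
\item Let finite graphs with $N_n\to\infty$ nodes converge locally to $(\mathcal G,o)$, and let all networks be uniform. Then the empirical measure $N_n^{-1}\sum_i\delta_{x_i}$ of the equilibrium trajectories converges weakly on $C[0,T]$, in probability, to the law of $x_o$ in the equilibrium on $(\mathcal G,o)$.
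\end{enumerate}
\end{thm}
\begin{proof}
Under $K^*$ we have $x(t)=\sigma\int_0^tU^*(t,s)\,dW(s)$. All series converge in mean square, because the rows are summable. Since $\Phi(t)U^*(t,s)=\Phi(s)$, we get $(F(t)x(t))_i=m_i(t)$, which proves \eqref{process}. In particular $\varepsilon_i=m_i(T)$ and
\[
w_i(t)=q_ih_i(t)\big(m_i(T)-m_i(t)\big).
\]
By linearity, a deviation $u_i+v$ still changes the cost by \eqref{change}. As $m_i$ is a martingale and $v$ is adapted, $\mathbb E\langle w_i,v\rangle=0$. The other terms are nonnegative, which proves the first statement.

Let $x_i^\rho$ be given by \eqref{process} for the network truncated at $i$, with the same Brownian motions. By Theorem \ref{thm_loc} and the It\^o isometry,
\begin{equation}\label{approx}
\mathbb E\sup_{t\leq T}|x_i(t)-x_i^\rho(t)|^2\leq C\sigma^2\lambda^{2\rho}
\end{equation}
on every network.

Let $\varphi$ be a bounded Lipschitz function on $C[0,T]$, and consider $N_n^{-1}\sum_i\varphi(x_i^\rho)$. The law of $x_i^\rho$ depends only on the rooted ball of radius $\rho$. Hence the mean of this average tends to $\mathbb E\varphi(x_o^\rho)$. Its terms are independent when $\dist(i,j)>2\rho$, so its variance is at most $(\sup|\varphi|)^2N_n^{-2}\sum_i|B_{2\rho}(i)|$. This tends to zero, because the size of the ball around a uniformly chosen node is tight. By \eqref{approx}, letting first $n\to\infty$ and then $\rho\to\infty$ shows that $N_n^{-1}\sum_i\varphi(x_i)\to\mathbb E\varphi(x_o)$ in probability. This proves the second statement.
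\end{proof}

\begin{rem}
An isolated node, for which \cite{LS} sets $a_i=0$, is a separate one-player problem and does not affect this argument. No degree bound was used. The theorem thus covers Erd\H{o}s--R\'enyi graphs of fixed mean degree, where the limit is the game on a Poisson Galton--Watson tree.
\end{rem}

\section{Example}\label{sec_ex}
Consider the uniform network on a star with center $0$ and $d$ leaves, which is not vertex-transitive for $d\geq2$. All leaves share the same pair $(\theta_1,p_1)$. Splitting the leaf states into their mean and the deviations from it gives
\[
F_{00}=\frac1{1+\theta_0+\theta_1},\qquad F_{11}=\frac{F_{00}}d+\frac{d-1}{d(1+\theta_1)} .
\]
So \eqref{ode} consists of four scalar equations for every $d$.

For $d=1$ the solution is $1+2\theta_0=(1+3q\tau)^{2/3}$ and $h_0=(1+3q\tau)^{-1/3}$. The equilibrium law is
\[
u_0=-\frac{q}{1+3q\tau}\,(x_0-x_1).
\]
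Far from the terminal time, the gain in the frozen law \eqref{frozen} is thus nearly three times the equilibrium gain. On any star, $K^3$ coincides with $K^*$, because no weight is truncated.

\section{Conclusion}\label{sec_con}
We have solved the neighborhood tracking game with terminal cost on every graph and for every horizon. Each agent can approximate its equilibrium law by solving the same game within distance $\rho$. The regret of this design is at most of order $\rho^{-1}(qT/(1+qT))^{2\rho}$, and central design cannot improve this worst-case order among linear protocols of the same range. The same estimates identify the limit of the stochastic game on large sparse graphs.

Our uniqueness result and lower bounds concern linear feedback. The proofs also use that each agent is charged for a single scalar error. We do not know whether estimates that are uniform over all graphs hold, for every horizon, when the squared tracking error is integrated over time.

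\end{document}
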